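# Credit Bounds for the Credit-Based Shaper under Memoryless and One-Bit Arbitration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The credit bounds of Mohammadpour, Stai and Le Boudec for the Credit-Based Shaper assume strict priority among the shaped classes. We ask how far they can be improved by any other rule for choosing among the eligible classes. We consider one port with open gates, no control traffic, unconstrained arrivals and no minimum packet length. Suppose the rule depends only on the current set of eligible classes, and the idle slopes and the maximum packet lengths each vary by a factor of at most $\rho$. We prove that, after renumbering, the worst-case credit of every class is at least $1/(40\rho^3)$ times its bound. For identical classes, strict priority is optimal among these memoryless rules up to a factor $1-\varepsilon$, apart from a number of classes bounded in terms of $\varepsilon$ alone. In contrast, for $p\ge2$ identical classes with maximum packet length $L$, a rule with one bit of memory keeps every credit at most $4.5L$ at all loads below one, whereas every memoryless rule reaches $\Omega(pL)$ as the load tends to one.

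## I. Introduction

An output port in Time-Sensitive Networking (TSN) selects Audio-Video Bridging (AVB) packets in two steps. First, the Credit-Based Shaper (CBS) of each class reports whether the class is eligible to transmit. Then an arbiter picks one eligible class; in the standard, it does so by strict priority [1]. The largest credit that a class can accumulate determines the latency of its service curve.

Two sets of bounds on this credit are closest to our work. The bounds of Mohammadpour, Stai and Le Boudec ("M-bounds", [2]) improve on those of [3], [4] and are used in later network calculus analyses [5], [6]. They are attained by the first two classes. The bounds of Cao, Cuijpers, Bril and Lukkien ("C-bounds", [7]) also use the fact that the higher classes cannot all be at their minimum credit together. Both bounds divide by the rate left over by the higher classes. With $p$ identical classes near full load, both therefore allow a credit of order $p$ packets. The tightness results in [2], [7] concern strict priority only, and do not say whether another arbiter could avoid this growth with the same shapers.

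In this paper, we show that, for classes with comparable parameters, the answer depends on whether the arbiter has memory. In the model of Section II, no function of the eligible set improves on the M-bounds by more than a constant factor for any class, once the classes are suitably numbered (Theorem 1). For identical classes, no such function improves on strict priority by more than a factor $1-\varepsilon$, except for boundedly many classes (Theorem 2). One bit of memory removes the division by the leftover rate (Theorem 3). For comparable classes, it comes within a constant factor of every arbiter, however much that arbiter knows (Proposition 2). To our knowledge, Theorems 1 and 2 are the first lower bounds of this strength that cover arbiters other than strict priority. Section V gives numerical values.

## II. System Model & Existing Credit Bounds

We use the model of [2] with all gates open and no Control-Data Traffic, and choose the time unit so that the line rate is $1$. There are AVB classes $[p]=\{1,\dots,p\}$ and Best Effort (BE) traffic. Class $j$ has idle slope $I_j>0$, and the *load* $\sum_j I_j$ is less than $1$. Packet lengths are arbitrary in $(0,L_j]$ for class $j$ and in $(0,L_{BE}]$ for BE. Arrivals are arbitrary, with finitely many in any bounded interval. Transmissions are not preempted. Initially the queues are empty and all credits $V_j$ are zero.

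A class is *eligible* if it has a waiting packet and nonnegative credit. A packet that arrives at a decision instant counts for that decision. The rules are as follows.

**R1:** Whenever the line is free and the set $E$ of eligible classes is nonempty, the *arbiter* picks a class of $E$, which sends one packet. If $E$ is empty, a waiting BE packet is sent.

**R2:** While class $j$ transmits, $V_j$ changes at rate $I_j-1$.

**R3:** Otherwise, $V_j$ grows at rate $I_j$ if class $j$ is backlogged or $V_j<0$, and is constant if not.

**R4:** A positive credit is reset to zero when the backlog of its class ends.

An arbiter is *memoryless* if its choice is a fixed function $f(E)\in E$. The function may be tailored to the parameters and need not come from any priority order. It does not see why a class is ineligible. Strict priority is $f(E)=\min E$. A general arbiter may use any information.

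For a given arbiter, let $V_i^*$ be the supremum of $V_i(t)$ over all scenarios and times. Then $I_i[t-V_i^*/I_i]^+$ is a service curve for class $i$: since the last instant $s$ at which it was empty with zero credit, the class has sent $I_i(t-s)-V_i(t)$. In all our lower-bound scenarios, the credit is earned by a single packet that enters an empty queue and waits. Our lower bounds on $V_i^*/I_i$ therefore also hold for the latency of any rate-latency service curve of positive rate.

Let $L_{\min}$ and $L_{\max}$ be the smallest and largest of $L_1,\dots,L_p,L_{BE}$. The *spread* is
$$\rho=\max\Big\{\frac{L_{\max}}{L_{\min}},\ \max_{j,k}\frac{I_j}{I_k}\Big\}.$$
The classes are *identical* if $\rho=1$, and we then write $I$ and $L$. For $X\subseteq[p]$, put
$$I(X)=\sum_{j\in X}I_j,\qquad V_X=\sum_{j\in X}V_j,\qquad D(X)=\sum_{j\in X}(1-I_j)L_j .$$

With $\bar L_i=\max(L_{i+1},\dots,L_p,L_{BE})$, the M-bounds are
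$$V_i^{\rm M}=I_i\,\frac{\bar L_i+D([i-1])}{1-I([i-1])}\ \le\ \frac{i\,I_iL_{\max}}{1-I([i-1])}. \tag{1}$$
For identical classes, the C-bounds reduce to
$$V_i^{\rm C}=i\,IL\,\frac{1-u_i/2}{1-u_i},\qquad u_i=(i-1)I. \tag{2}$$
In particular, $V_i^{\rm C}\ge V_i^{\rm M}/2$.

The next lemma collects arguments from [2], [4], [7]. We give the proof because we need them for other arbiters.

**Lemma 1.** *The following hold for every arbiter.*

*(a) $V_X\ge-D(X)$. For identical classes, $V_X\ge-L\sum_{k=1}^{|X|}(1-kI)$.*

*(b) $V_{[p]}<L_{BE}$.*

*(c) Let $i\notin X$. While the line is busy with packets of $X\cup\{i\}$, the quantity $V_i/I_i+V_X/(1-I(X))$ does not increase.*

*(d) If classes $1,\dots,i$ always take precedence over the others, then $V_i^*\le V_i^{\rm M}$. For identical classes, also $V_i^*\le V_i^{\rm C}$.*

*Proof.* (a) The first claim holds because transmissions start with nonnegative credit. For the second, list the classes of $X$ that have negative credit at time $t$, in the order in which their latest packets started. Let $\ell_k\le L$ be the part of the $k$-th packet sent by time $t$. The $k$-th class has credit at least $I\sum_{h\ge k}\ell_h-\ell_k$. These quantities sum to $-\sum_k(1-kI)\ell_k$, and $1-kI>0$ for $k\le p$.

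(b) When the line is idle or a BE packet starts, no credit is positive. The sum grows by less than $L_{BE}$ during a BE packet and decreases during AVB packets.

(c) The derivative is at most $1-1=0$ while a class of $X$ transmits. It is at most $-1/I_i+1/(1-I(X))<0$ while $i$ transmits. Resets only lower the quantity.

(d) Let $[t_0,t]$ be the longest interval ending at $t$, possibly a point, in which the line is busy with classes $1,\dots,i$. Just before $t_0$, the line is idle or carries a packet that started when none of these classes was eligible. Hence $V_j(t_0)\le I_j\bar L_i$ for $j\le i$. With $X=[i-1]$, part (c) gives $V_i(t)/I_i\le(\bar L_i-V_X(t))/(1-I(X))$. Now apply (a). ∎

## III. Lower Bound on the Credit under an Arbitrary Memoryless Arbiter

**Theorem 1 (Lower Bound).** *For all parameters with spread $\rho$ and every memoryless arbiter, the classes can be numbered so that*
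$$V_i^*\ \ge\ \frac{V_i^{\rm M}}{40\rho^3}\qquad\text{for all } i=1,\dots,p,$$
*where $V_i^{\rm M}$ is computed for that numbering.*

**Theorem 2 (Sharp Constant).** *For every $\varepsilon\in(0,1)$ there is an integer $N$, depending only on $\varepsilon$, with the following property. For identical classes and every memoryless arbiter, the classes can be numbered so that*
$$V_i^*\ \ge\ (1-\varepsilon)V_i^{\rm C}\qquad\text{whenever } i\ge N \text{ and } 1-u_i\ge NI .$$

Since $1-u_i>(p-i+1)I$, Theorem 2 excludes fewer than $2N$ classes, at any load. For all other classes, strict priority matches it up to the factor $1-\varepsilon$, by Lemma 1(d).

In both proofs we find, in each nonempty set $S$ of classes, one class with a large worst-case credit. We then number the classes *from the bottom*, as in Audsley's priority assignment [8]: the class found in $[p]$ gets number $p$ and is removed, and the step is repeated. Small sets are handled by the following observation.

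**Lemma 2.** *For every arbiter, each set $S$ of $n\ge1$ classes contains a class $i$ with $V_i^*\ge nI_iL_{\min}$.*

*Proof.* A BE packet of maximum length starts at time $0$. At time $\delta>0$, each class of $S$ receives one packet of maximum length. The class served last waits at least $nL_{\min}-\delta$. Some class is last for arbitrarily small $\delta$. ∎

Now fix a memoryless arbiter $f$. Given a nonempty set $A$, delete $f(A)$ from it, and repeat until one class remains. We call this the *last class* of $A$.

For class $i$ to approach (1), two things must happen while it waits. Almost all other classes must be served at their full rates, and many of them must have negative credit, hence be ineligible, at each moment. We arrange both by cycling through several eligible sets that have last class $i$ and together contain almost every class.

**Lemma 3.** *Let $A_1,\dots,A_r$, with $r\ge2$, have the same last class $i$. Suppose that each contains at least $m>0$ private classes, that is, classes in none of the other $r-1$ sets. Put*
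$$W=\bigcup_kA_k\setminus\{i\},\qquad U=I(W),\qquad \theta=\min_j\frac{L_j}{I_j},\qquad P=m\min_jI_j .$$
*Then*
$$\frac{V_i^*}{I_i}\ \ge\ \frac{(r-1)P\theta}{2}\cdot\frac{2-U}{1-U}. \tag{3}$$

*Proof.* Extend $A_k$ to all $k\in\mathbb Z$ with period $r$, and let $B_k=A_k\setminus\{i\}$. For $j\in W$, let $\nu_j(k)$ be the first index $h\ge k$ with $j\in B_h$. Thus $\nu_j(k)\le k+r-1$. The scenario consists of rounds, and in round $k$ each class of $B_k$ sends one packet.

*Start times.* We construct a nonnegative, nondecreasing sequence $(t_k)_{k\le2r}$ such that
$$t_k=\sum_{j\in W}I_j\,t_{\nu_j(k)}\qquad(k\le r), \tag{4}$$
$$t_{k+r}=t_k+\theta\qquad(1\le k\le r). \tag{5}$$

After substituting (5), equations (4) for $1\le k\le r$ form a fixed-point equation in $\mathbb R^r$. Its map is a contraction of ratio $U<1$ in the maximum norm. The map preserves the closed set $\{0\le t_1\le\dots\le t_r\le t_1+\theta\}$. Indeed, on this set the right side of (4) is nonnegative and nondecreasing for $k=1,\dots,r+1$, and its values at $r+1$ and at $1$ differ by $U\theta$. So there is a solution in this set.

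For $k=0,-1,\dots$, equation (4) determines $t_k\ge0$ from the later terms, because $I(B_k)<1$. Subtracting consecutive instances of (4) gives
$$t_{k+1}-t_k=\sum_{j\in B_k}I_j\big(t_{\nu_j(k+1)}-t_k\big)\qquad(k<r). \tag{6}$$
For $k\le0$, downward induction shows that the right side is at least $I(B_k)(t_{k+1}-t_k)$, which forces $t_k\le t_{k+1}$. The sequence thus has a limit as $k\to-\infty$. By (4), the limit equals $U$ times itself, so it is $0$.

Let $\Delta_k=t_{k+r}-t_k$. We claim that $\Delta_k\le\theta$ for all $k\le r$. For $k\ge1$, this is (5). For $k\le0$, equation (4) and downward induction give
$$\Delta_k=\sum_{j\in W}I_j\Delta_{\nu_j(k)}\le U\max(\Delta_k,\theta),$$
and the claim follows.

*Packet lengths.* For $k\le r$ and $j\in B_k$, set
$$\ell_{k,j}=I_j\big(t_{\nu_j(k+1)}-t_k\big)\le I_j\Delta_k\le L_j .$$
By (6), the lengths in round $k<r$ sum to $t_{k+1}-t_k$. In the same way, those in round $r$ sum to $T-t_r$, where
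$$T=\sum_{j\in W}I_jt_{\nu_j(r+1)}=t_1+U\theta<t_{r+1}.$$
A private class has $\ell_{k,j}=I_j\Delta_k$, so round $k$ has total length at least $P\Delta_k$. For $1\le k\le r$, this is $P\theta>0$. For $k\le0$ it is positive by downward induction, since $\Delta_k\ge t_{k+2}-t_{k+1}$. Hence $t_k<t_{k+1}$ for all $k\le r$, and every $\ell_{k,j}$ is a valid, positive length.

*The scenario.* Fix $k_0\le0$. One packet of class $i$ arrives at $t_{k_0}$. For $k_0\le k\le r$, each class $j\in B_k$ receives a packet of length $\ell_{k,j}$ at time $t_k$. Nothing else arrives.

We show by induction that, at $t_k$, the line is free, exactly the classes of $A_k$ hold a packet, and those of $B_k$ have zero credit. This is true for $k=k_0$. Suppose it holds up to $k$. During round $k$, a waiting class remains eligible and a served class is empty. The arbiter therefore sees $A_k$, then $A_k\setminus\{f(A_k)\}$, and so on. Since $i$ is the last class of $A_k$, all of $B_k$ is served first. This takes until $t_{k+1}$, or until $T$ if $k=r$.

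For $k<r$, it remains to check the credit of each $j\in B_{k+1}$. If $j$ has sent nothing, its credit is zero. Otherwise, let $h$ be its latest round, so that $\nu_j(h+1)=k+1$. Its packet ended at some time $e\le t_{k+1}$, with credit
$$I_j(e-t_h)-\ell_{h,j}=-I_j(t_{k+1}-e)\le0 .$$
By R3, the credit is zero at $t_{k+1}$. This completes the induction.

Class $i$ thus waits from $t_{k_0}$ to $T$. Letting $k_0\to-\infty$ gives $V_i^*\ge I_iT$.

*The waiting time.* For $1\le k\le r$, equation (4) reads
$$(1-U)t_k=\sum_{j\in W}I_j\big(t_{\nu_j(k)}-t_k\big).$$
All terms are nonnegative. The private classes of $A_h$ contribute at least $P(t_h-t_k)$ if $k<h\le r$, and at least $P(t_h+\theta-t_k)$ if $1\le h<k$. When we sum over $k$, each pair $\{h,k\}$ contributes at least $P\theta$. Hence
$$\frac1r\sum_{k=1}^rt_k\ge\frac{(r-1)P\theta}{2(1-U)}.$$
Each of the rounds $1,\dots,r$ lasts at least $P\theta$, so $T\ge t_k+(r-k)P\theta$. Averaging over $k$ gives (3). ∎

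It remains to find such sets for an arbitrary $f$. Color each subset of $S$ by its last class. For $r=2$, we need two sets of one color whose complements are large and almost disjoint. The Lovász–Kneser theorem [9] just fails to provide them, as there are as many colors as elements. We instead allow a bounded number of uncovered elements and use a product measure; such measures are applied to related coloring problems in [10]. Lemma 4 is a product form of Frankl's random-walk bound for multiply intersecting families (see [11]), and we include a direct proof.

Fix $r\ge2$ and $\alpha\in(0,1)$, and let $q=(1-\alpha)/(1-\alpha^r)$. Let $\mu$ be the law of a random subset that contains each element independently with probability $q$. A family is *down-closed* if it contains all subsets of its members.

**Lemma 4.** *Let $\mathcal F_1,\dots,\mathcal F_r$ be down-closed families of subsets of a finite set $S$. Suppose that $A_1\cup\dots\cup A_r$ misses at least $s$ elements of $S$ whenever $A_k\in\mathcal F_k$ for all $k$. Then $\prod_k\mu(\mathcal F_k)\le\alpha^{rs}$.*

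*Proof.* We use induction on $|S|$. The claim is trivial if $s\le0$ or some family is empty, and this covers $S=\emptyset$. Otherwise, fix $x\in S$. On the ground set $S\setminus\{x\}$, let $a_k$ be the measure of $\{A:A\in\mathcal F_k\}$ and $b_k$ that of $\{A:A\cup\{x\}\in\mathcal F_k\}$. Then $a_k>0$ and $b_k\le a_k$. The induction hypothesis gives
$$\prod_ka_k\le\alpha^{r(s-1)},\qquad \frac{b_h}{a_h}\prod_ka_k\le\alpha^{rs}\quad\text{for each }h .$$
Define $z\in[\alpha,1]$ by $z^r=\max(\alpha^r,\max_hb_h/a_h)$. Then $z^r\prod_ka_k\le\alpha^{rs}$.

The convex function $y\mapsto1-q+qy^r-y$ vanishes at $\alpha$ and at $1$, so it is nonpositive at $z$. Therefore
$$\mu(\mathcal F_k)=(1-q)a_k+qb_k\le(1-q+qz^r)a_k\le za_k .$$
Multiplying over $k$ proves the claim. ∎

**Lemma 5.** *Let $d\ge0$ be an integer, and let*
$$\gamma=\frac{1-\alpha+\alpha^{d+1}}{1-\alpha^r}.$$
*Color the subsets of an $n$-element set $S$ with $n$ colors. Then there are $r$ sets of one color, not necessarily distinct and each of size at most $\gamma n$, whose union misses at most $d$ elements.*

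*Proof.* Suppose not. Let $\mathcal A_i$ consist of the sets of color $i$ and size at most $\gamma n$, together with all their subsets. Any $r$ members of $\mathcal A_i$ miss at least $d+1$ elements. In particular, $S\notin\mathcal A_i$. For $X\subseteq S$, let $h_i(X)$ be the least number of elements that must be added to $X$ to obtain a set outside $\mathcal A_i$.

For $k\ge0$, the family $\{X:h_i(X)>k\}$ is down-closed. Any $r$ of its members miss at least $d+1+rk$ elements. Otherwise, adding at most $k$ elements to each would give $r$ members of $\mathcal A_i$ that miss at most $d$. Lemma 4 now gives $\mu(h_i>k)\le\alpha^{d+1+rk}$. Summing over $k$ and over the colors,
$$\mathbb E_\mu\Big[|X|+\sum_ih_i(X)\Big]\le qn+n\,\frac{\alpha^{d+1}}{1-\alpha^r}=\gamma n .$$

Choose $X$ for which the bracket is at most $\gamma n$. For each $i$, choose $h_i(X)$ elements whose addition takes $X$ out of $\mathcal A_i$, and add all these elements to $X$. The resulting set has size at most $\gamma n$. It lies in no $\mathcal A_i$, because these families are down-closed. But it lies in the family of its own color, a contradiction. ∎

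We apply Lemma 5 to the coloring by last classes, giving the empty set any color. Each of the $r$ sets obtained has at least
$$m=n-d-(r-1)\gamma n \tag{7}$$
private classes. If $m>0$, the sets are nonempty and share a last class $i\in S$. Lemma 3 then applies, and $W$ consists of all but at most $d$ classes of $S\setminus\{i\}$.

*Proof of Theorem 1.* Let $|S|=n$, and write $\sigma_i=1-I(S\setminus\{i\})$ for $i\in S$. By (1) and numbering from the bottom, it suffices to find $i\in S$ with
$$\frac{V_i^*}{I_i}\ge\frac{nL_{\max}}{40\rho^3\sigma_i}. \tag{8}$$
Since $I(S)<1$, we have $\sigma_i>I_i$ and $\sigma_i\ge I_i/I(S)\ge1/(n\rho)$.

If $n\le40$, Lemma 2 gives a class with $V_i^*/I_i\ge nL_{\max}/\rho\ge L_{\max}/(\rho^2\sigma_i)$. This implies (8).

If $n>40$, take $r=2$, $d=1$ and $\alpha=1/4$, so that $\gamma=13/15$. By (7), $m=2n/15-1\ge n/10$. In Lemma 3 we have $P\theta\ge mL_{\max}/\rho^2$ and $1-U\le\sigma_i+\rho I_i\le2\rho\sigma_i$. Substituting these in (3), with $2-U\ge1$, gives (8). ∎

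*Proof of Theorem 2.* Choose an integer $r\ge4/\varepsilon$. By taking $\alpha$ close to $1$ and then $d\ge1$ large, we can make $\gamma$ as close to $1/r$ as we wish. Fix them so that
$$(r-1)\big(1-(r-1)\gamma\big)\ge1-\varepsilon/2,$$
and let $N=\lceil4rd/\varepsilon\rceil$.

Consider a set $S$ of size $n\ge N$ with $1-u_n\ge NI$. By (7), $(r-1)m\ge(1-3\varepsilon/4)n$. In Lemma 3 we have $P\theta=mL$ and $U\le u_n$, and
$$1-U\le1-u_n+dI\le(1+\varepsilon/4)(1-u_n).$$
Hence some $i\in S$ satisfies
$$V_i^*\ge\frac{1-3\varepsilon/4}{1+\varepsilon/4}\;nIL\,\frac{1-u_n/2}{1-u_n}\ge(1-\varepsilon)V_n^{\rm C}.$$
Number the classes from the bottom, choosing arbitrarily when $n$ fails either condition. ∎

The condition $1-u_i\ge NI$ in Theorem 2 cannot be dropped when $\varepsilon<1/2$. As $pI\to1$, the bound $V_p^{\rm C}$ tends to $(p+1)L/2$, while $V_{p-1}^{\rm C}$ tends to less than half of this. A memoryless arbiter can nearly guarantee the smaller value to every class.

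**Proposition 1.** *For $p\ge3$ identical classes, some memoryless arbiter has $V_i^*\le V_{p-1}^{\rm C}+2L$ for all $i$.*

*Proof.* Place the classes on a cycle. If $E\ne[p]$, let $f(E)$ be a class of $E$ whose predecessor is not in $E$. Let $f([p])=1$.

Suppose $V_i(t)>L$, and let $s$ be the last earlier time with $V_i(s)=L$. At each decision in $[s,t]$, class $i$ is eligible and, by Lemma 1(b), some class has negative credit. So the successor $i'$ of $i$ is not selected.

Let $t_0\le s+L$ be the first decision instant at or after $s$. On $[s,t_0]$ we have $V_i\le2L$, so assume $t>t_0$. Put $X=[p]\setminus\{i,i'\}$. Lemma 1(a) and (b) give $V_X(t_0)\le L-V_i(t_0)-V_{i'}(t_0)\le L$. Lemma 1(c) and (a) then give
$$V_i(t)\le2L+\frac{IL}{1-(p-2)I}\Big(1+\sum_{k=1}^{p-2}(1-kI)\Big)=2L+V_{p-1}^{\rm C}.\qquad∎$$

## IV. Upper Bound on the Credit with One Bit of Memory

Partition the classes into $G_0=\{1,\dots,g\}$, which may be empty, and two further groups $G_1$ and $G_2$. The *one-bit arbiter* stores $b\in\{1,2\}$ and otherwise sees only $E$. It picks the lowest-numbered eligible class of $G_0$ or, if there is none, of $G_b$. If neither group has an eligible class, it flips $b$ and picks the lowest-numbered eligible class of the new $G_b$.

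Between $G_1$ and $G_2$, this is the alternating priority discipline of queueing theory [12], applied to eligibility. Load-independent latency is well known for schedulers that compare per-flow timestamps [13]. Here it is obtained from unmodified shapers and one bit for the whole port.

**Theorem 3 (One-Bit Credit Bounds).** *Let $K=L_{BE}+D([p])$. For all parameters, the one-bit arbiter has $V_i^*\le V_i^{\rm M}$ for $i\in G_0$, and*
$$V_i^*\le I_iK\Big(\frac1{1-I(G_0\cup G_1)}+\frac1{1-I(G_0\cup G_2)}\Big)\qquad\text{for }i\notin G_0. \tag{9}$$

*Proof.* The first claim is Lemma 1(d). For the second, call an interval an *$X$-run* if the line is busy throughout with packets of classes in $X$, except that the first packet may be BE. We show that an $X$-run has length $w\le K/(1-I(X))$.

If the run has no BE packet, Lemma 1(a) and (b) show that $V_X$ starts below $L_{BE}+D([p]\setminus X)$ and ends at or above $-D(X)$. It falls at rate at least $1-I(X)$, which gives the claim. If the run has a BE packet, extend it back to the start of that packet, when $V_X\le0$. At its end, $-D(X)\le V_X\le I(X)w-(w-L_{BE})$, which again gives the claim.

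By symmetry, let $i\in G_1$. Suppose $V_i(t)>0$, and let $s$ be the last earlier time with $V_i(s)=0$. Class $i$ is eligible at every decision in $(s,t]$, so the line stays busy and no BE packet starts in this interval. Once a packet of $G_1$ is on the line, $b$ equals $1$ and cannot flip before $t$. Thus $(s,t]$ is a $(G_0\cup G_2)$-run followed by a $(G_0\cup G_1)$-run, either of which may be empty. Since $V_i(t)\le I_i(t-s)$, inequality (9) follows. ∎

We now choose the groups, and compare the result with arbitrary arbiters.

**Proposition 2.** *Let $p\ge2$.*

1. *If every $I_j\le2/3$, some one-bit arbiter has $V_i^*\le4.5\,I_iK$ for all $i$.*
2. *For identical classes, some one-bit arbiter has $V_i^*\le4.5L$ for all $i$. For even $p$, the constant is $4$.*
3. *For parameters with spread $\rho$ and any arbiter whatever, there is a one-bit arbiter whose worst-case credit is, for every class, at most $16\rho^2$ times as large.*

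*Proof.* 1) Take $G_0=\emptyset$. If some class has $I_j\ge1/3$, let it form $G_1$. Otherwise, add classes to $G_1$ until $I(G_1)\ge1/3$ or none remain. Both groups then have rate at most $2/3$, and the two rates sum to less than $1$. By convexity, the bracket in (9) is at most $3+3/2$.

2) The function $I(p+1-pI)$ increases on $[0,1/p]$ and equals $1$ at $I=1/p$. Hence $IK\le L$, and part 1 applies. For even $p$, two equal groups make the bracket at most $4$.

3) By Lemma 2, we can number the classes from the bottom so that the given arbiter has $V_i^*\ge iI_iL_{\max}/\rho$. With this numbering, take $|G_1|=|G_2|=k=\lceil p/4\rceil$. Any set $X$ that omits at least $k$ classes satisfies
$$1-I(X)\ge\frac{I([p]\setminus X)}{I([p])}\ge\frac{k}{\rho p}.$$
For $i\in G_0$, the bound (1) is therefore at most $4\rho\,iI_iL_{\max}$. For $i\notin G_0$, the bound (9) is at most $2\rho\,p(p+1)I_iL_{\max}/k$. In this case $i\ge p+1-2k$, so
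$$8ki\ge(p+1)^2-(4k-p-1)^2\ge p(p+1).$$
The last step holds because $4k-p-1\in\{-1,0,1,2\}$, and the value $2$ requires $p\ge5$. Every credit is thus at most $16\rho\,iI_iL_{\max}$. ∎

## V. Numerical Evaluation

Table I considers identical classes in the limit $pI\to1$. The first two rows are (1) and (2) for $i=p$. The third row is the larger of the bounds from Lemma 2 and from (3), the latter with $r=2$, $d=1$ and $m=p-1-\lfloor13p/15\rfloor$ when this is positive. The last row is Proposition 2.

**Table I.** Bounds on $\max_iV_i^*$, in units of $L$.

| | $p=6$ | $p=8$ | $p=16$ | $p=128$ | $p=1024$ |
|---|---|---|---|---|---|
| Strict priority, M-bound | 5.17 | 7.13 | 15.06 | 127.01 | 1023.00 |
| Strict priority, C-bound | 3.5 | 4.5 | 8.5 | 64.5 | 512.5 |
| Every memoryless arbiter, lower bound | 1 | 1 | 1 | 4.31 | 34.06 |
| One-bit arbiter, upper bound | 4 | 4 | 4 | 4 | 4 |

The one-bit bound is below the M-bound at $p=6$ and below the C-bound at $p=8$. At $p=128$, it is below the worst-case credit of every memoryless arbiter, and the ratio then grows linearly with $p$. For the at most eight classes of a standard bridge port, Theorem 1 says no more than Lemma 2; the separation concerns ports with many shaped queues.

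The gain also requires a high load. At a fixed load $u=pI<1$ and as $p\to\infty$, Theorem 2 and Lemma 1(d) show that the least value of $\max_iV_i^*$ over all memoryless arbiters tends to exactly
$$\frac{u(2-u)}{2(1-u)}\,L .$$
The M-bound tends to $uL/(1-u)$, so memoryless arbitration can lower it by the factor $1-u/2$ and no further. With two balanced groups, the one-bit bound (9) tends to $4uL/(2-u)$. This is below the memoryless optimum when $u>2\sqrt2-2\approx0.83$. At $u=0.99$, the M-bound, the memoryless optimum and the one-bit bound tend to about $99L$, $50L$ and $3.92L$, respectively.
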